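# Most of the Downlink is a Waste of Time Too: Breaking the $d\sqrt\kappa$ Barrier in Two-Way Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server and $n$ workers can minimize an average of smooth convex functions on $\mathbb R^d$, with condition number $\kappa$, by exchanging about $\sqrt\kappa$ dense vectors. Independent sparsification makes the uplink cheaper as $n$ grows. Once the downlink is charged as well, however, the best worst-case bound in high dimension has remained $\tilde O(d\sqrt\kappa)$, however many workers there are. We show that this barrier can be broken. Each worker receives its own independently sparsified copy of the model updates, and the resulting errors act as randomized smoothing. Our method keeps the $\tilde O(\sqrt\kappa)$ rounds of accelerated gradient descent. Its communication time, counted in bits and in both directions, is
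$$\tilde O\big(d\kappa^{1/3}+d\sqrt\kappa/n^{1/4}+\sqrt\kappa\big).$$
We assume no similarity between the workers, no sparsity and no higher-order smoothness. We obtain corresponding improvements without strong convexity and without smoothness.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the convex, $L$-smooth function $f_i$ is known only to worker $i$. If $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

Every worker has its own link to a server. In one *round*, either the server sends a message down each link, or each worker sends a message up. The links operate in parallel, so the duration of a round is the number of bits in its longest message. The *two-way time* of a method is the total duration of its rounds.

Accelerated gradient descent (AGD) [1] has two-way time $\tilde O(d\sqrt\kappa)$. Cutting-plane methods need $\tilde O(d^2)$, which is better only for $\kappa>d^2$. Contacting a few workers at a time [2] reduces the total traffic, but it still takes about $\sqrt\kappa$ successive dense exchanges.

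Mishchenko, Hanzely and Richtárik [3] observed that most of the uplink is unnecessary: if the workers sparsify their gradients *independently*, averaging divides the added variance by $n$. Combined with acceleration, this reduces the uplink time to $\tilde O(d+d\sqrt{\kappa/n}+\sqrt\kappa)$ [4, 5]. These methods treat the downlink as cheap and send a dense model in every iteration.

Later methods compress both directions. The accelerated ones, 2Direction [6] and BiCoLoR [7], do not improve on $d\sqrt\kappa$ in the worst case when the two directions cost the same. Giving different workers different compressed models is known to help for quadratics [8] and under a similarity assumption [9]. For general nonconvex problems and random sparsifiers, Tyurin [10] proved that the downlink cost and the stochastic variance cost cannot both improve more than polylogarithmically with $n$. This leaves the following question.

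> *For general smooth convex functions, can additional workers reduce the two-way time by a polynomial factor?*

We prove that they can. To our knowledge, no such improvement over AGD was previously known in high dimension.

### 1.1 From sparse gradients to sparse models

Suppose we apply the independent sampling of [3] to the downlink. Worker $i$ then sees $x+\xi_i$ instead of $x$, where the errors $\xi_i$ are independent and centered. Since $\nabla f_i$ is nonlinear, the average of the vectors $\nabla f_i(x+\xi_i)$ need not approach $\nabla f(x)$.

If the errors have a fixed Gaussian law, however, this average approaches the gradient of a fixed convex function,
$$f_\sigma(x):=\mathbb E f(x+\xi),\qquad \xi\sim\mathcal N(0,\sigma^2I).$$
This function is within $L\sigma^2d/2$ of $f$, so we can minimize it instead. Independence is what makes this work, because it supplies $n$ samples of the smoothing noise in every round.

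Randomized smoothing is classical [11]. Its connection with compressed models appears in [8], and [12] implements it with exactly Gaussian compression errors. What remains is to turn this connection into a smaller worst-case time.

### 1.2 From $\kappa^{1/2}$ to $\kappa^{1/3}$

Here is the calculation behind the method. After $N$ accelerated steps from distance $R$, the error is about $LR^2/N^2$. Smoothing noise of norm $R/N$ is therefore harmless.

We arrange the $N$ steps in $K$ *bursts* of $J$ steps each. All long moves occur between bursts and are sent densely, at total cost $dK$. Within a typical burst, the iterate travels a distance of only about $R/K^{3/2}$. Following a path of length $\delta$ with noise of norm $R/N$ costs about $d\delta^2N^2/R^2$ bits, so all bursts together cost $dJ^2$. Balancing $K$ against $J^2$ gives $dN^{2/3}$, which is $d\kappa^{1/3}$ for $N=\sqrt\kappa$.

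The two-level structure follows accelerated proximal methods [13, 14]. The exponent $2/3$ is familiar from ball acceleration and parallel optimization [15, 16].

One difficulty is specific to our setting. A worker's error persists throughout a burst and influences later iterates, so the gradient estimates are not conditionally unbiased. We control this with a law of large numbers that is uniform in $x$. We apply it only across the short distances within a burst, and use convexity for the long ones.

### 1.3 Contributions

We call the method IAGD (independent-link AGD). Define
$$T(N):=N+dN^{2/3}+\frac{dN}{n^{1/4}}.\tag{2}$$
In three standard settings, IAGD replaces the two-way time $\tilde O(dN)$ by $\tilde O(T(N))$ and keeps $\tilde O(N)$ rounds:

- smooth convex problems, with $N\approx\sqrt{LR^2/\varepsilon}$ (Corollary 1);
- strongly convex problems, with $N=\sqrt\kappa$ (Corollary 2);
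- nonsmooth $G$-Lipschitz problems, with $N\approx GR/\varepsilon$ (Corollary 3).

| Method | Compressed uplink | Compressed downlink | Best two-way time bound |
|---|---|---|---|
| AGD [1] | ✗ | ✗ | $d\sqrt\kappa$ |
| ADIANA [4, 5] | ✓ | ✗ | $d\sqrt\kappa$ |
| 2Direction [6], BiCoLoR [7] | ✓ | ✓ | $d\sqrt\kappa$ |
| **IAGD** | ✓ | ✓ | $d\kappa^{1/3}+d\sqrt\kappa/n^{1/4}$ |

*Table 1: Worst-case bounds for strongly convex problems with $\kappa\le d^2$, omitting logarithms.*

## 2 Practical Implications and Limitations

### 2.1 Main limitations

The server sends different messages to different workers, as in [8, 9, 10]. It must be able to drive its $n$ links in parallel, and we claim no gain on a single broadcast channel.

The result is theoretical. We have not optimized constants or logarithms, and we report no experiments. We also do not prove that the exponents $1/3$ and $1/4$ are optimal.

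### 2.2 Practical implications

**Latency and computation.** Up to logarithms, IAGD uses as many rounds and local gradients as AGD. The saving in bandwidth is not paid for with either.

**Heterogeneous data.** The functions $f_i$ may be unrelated. The size of their gradients at the solution enters only through a logarithm.

## 3 Independent-Link Accelerated Gradient Descent

### 3.1 Technical assumptions

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $\|\nabla f_i(0)\|\le G$. The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

We write $f^*=f(x^*)$. The problem constants are known to all parties, and local computation is exact and free. The two ends of each link share a random string, and the strings of different links are independent. The notation $\tilde O$ hides polylogarithmic factors in $n$, $d$, the iteration counts, and ratios of the problem constants and accuracies.

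### 3.2 Sparse messages with Gaussian error

A *Gaussian message* $\mathcal C(a,s)$ delivers $a+sZ$. Here $a\in\mathbb R^d$ is known to the sender, $s>0$ is known to both ends, and $Z\sim\mathcal N(0,I)$ is fresh and independent for every message and link.

The *load* of this message is $1+\|a\|^2/s^2$. The load of an ordinary message is its length in bits. The load of a method is the sum, over its rounds, of the largest load in the round.

We implement $\mathcal C(a,s)$ as a sparse sum of vectors from a random dictionary belonging to the link. These vectors play the role of the sampled blocks in [3]. They are selected by rejection sampling, a standard technique of channel simulation [17].

**Lemma 1.** Suppose a method using Gaussian messages has expected load at most a known $W\ge1$. Then it can be implemented with finite bit strings, with no additional rounds and in two-way time $O(W\log^2(2nW))$, so that the law of its output changes by at most $1/6$ in total variation.

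It therefore suffices to analyze exact Gaussian messages and their load.

### 3.3 IAGD

Fix integers $J,K\ge1$, and put
$$H_t=\sum_{j=1}^t\frac1j,\qquad \tau_t=\frac2{t+1},\qquad \beta_t=4L(1+H_t),$$
with $H_0=0$.

**Algorithm 1: Burst$(w,\sigma)$**

1. The server sets $x_0=z_0=w$. It rounds $w$ to a nearest point $y_0\in\sigma\mathbb Z^d$ and sends $y_0$ to all workers.
2. Worker $i$ sets $\hat y_i=y_0$. It returns $h_i$, a nearest point to $\nabla f_i(y_0)$ in $L\sigma\mathbb Z^d$.
3. For $t=1,\dots,J$:
   - The server sets $y_t=(1-\tau_t)x_{t-1}+\tau_tz_{t-1}$.
   - It sends the increment independently on each link, and worker $i$ updates
   $$\hat y_i\leftarrow\hat y_i+\mathcal C\big(y_t-y_{t-1},\ \sigma/\sqrt{tH_J}\big).$$
   - Worker $i$ draws $q_{i,t}\sim\mathcal N\big(\hat y_i,\ \sigma^2(1-H_t/H_J)I\big)$ and sends
   $$c_{i,t}=\mathcal C\big(\nabla f_i(q_{i,t})-h_i,\ \sqrt J\,L\sigma\big).$$
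   - The server sets
   $$g_t=\frac1n\sum_i(h_i+c_{i,t}),\qquad z_t=w-\frac1{\beta_t}\sum_{j\le t}jg_j,\qquad x_t=(1-\tau_t)x_{t-1}+\tau_tz_t.$$
4. Return $(x_J,z_J)$.

The worker's own noise tops up the accumulated compression error, so that the total variance is $\sigma^2$ at every step. The outer loop treats a whole burst as one proximal step.

**Algorithm 2: IAGD$(p^0,r)$**

1. Set $v^0=p^0$ and $\rho^2=r^2/(J^2+KJ^4/n)$.
2. For $k=1,\dots,K$:
   - Set $\alpha_k=2/(k+1)$ and $\sigma_k=\alpha_k\rho/\sqrt d$.
   - Set $w^k=(1-\alpha_k)p^{k-1}+\alpha_kv^{k-1}$.
   - Compute $(p^k,z^k)=\mathrm{Burst}(w^k,\sigma_k)$.
   - Set $v^k=v^{k-1}+(z^k-w^k)/\alpha_k$.
3. Return $p^K$.

### 3.4 Convergence of IAGD

**Theorem 1.** Let Assumption 1 hold, and let the server start from a possibly random point $p^0$ with $\mathbb E\|p^0-x^*\|^2\le r^2$. Put $\ell=\ln(12JK)$. Algorithm 2 uses $2(J+1)K$ rounds and satisfies
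$$\mathbb Ef(p^K)-f^*\le\frac{2500\,\ell\,Lr^2}{(JK)^2}.$$
Its expected load is
$$\tilde O\Big(JK+d\Big(K+J^2+\frac{KJ^4}{n}\Big)\Big).$$

The error is that of $JK$ accelerated steps, up to a logarithm. As long as $J^2\le K$ and $J^4\le n$, the load is that of only $K$ dense vectors, plus a few bits per round.

**Corollary 1.** Let Assumption 1 hold and put $N_\varepsilon=1+\sqrt{LR^2/\varepsilon}$. With probability at least $2/3$, the server finds $x$ with $f(x)-f^*\le\varepsilon$ in $\tilde O(N_\varepsilon)$ rounds and two-way time $\tilde O(T(N_\varepsilon))$.

## 4 Strong Convexity and Nonsmooth Problems

Restarting IAGD gives linear convergence and answers the question from the introduction.

**Corollary 2.** Let Assumption 1 hold and let $f$ be $\mu$-strongly convex. With probability at least $2/3$, the server finds $x$ with $f(x)-f^*\le\varepsilon$ in $\tilde O(\sqrt\kappa)$ rounds and two-way time
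$$\tilde O\Big(d\kappa^{1/3}+\frac{d\sqrt\kappa}{n^{1/4}}+\sqrt\kappa\Big).$$
The dependence on $1/\varepsilon$ is polylogarithmic. If $n\ge\kappa^{2/3}$ and $d\ge\kappa^{1/6}$, the time is $\tilde O(d\kappa^{1/3})$.

For nonsmooth problems, the methods of [18, 19] exchange $O(GR/\varepsilon)$ dense vectors. We improve on this by letting each worker use its Moreau envelope.

**Corollary 3.** Let each $f_i$ be convex and $G$-Lipschitz, and let $f$ have a minimizer of norm at most $R$. Put $N_\varepsilon=1+GR/\varepsilon$. With probability at least $2/3$, the server finds $x$ with $f(x)-f^*\le\varepsilon$ in $\tilde O(N_\varepsilon)$ rounds and two-way time $\tilde O(T(N_\varepsilon))$. Each worker evaluates $\tilde O(N_\varepsilon)$ proximal maps.

## Appendix A: Frequently Used Notation

| Symbol | Meaning |
|---|---|
| $J$, $K$ | Steps per burst, number of bursts |
| $w$, $\sigma$ | Center and smoothing level of a burst |
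| $A_t$ | $t(t+1)/2$, so that $\tau_t=t/A_t$ |
| $\xi_{i,t}$ | $q_{i,t}-y_t$, the error in worker $i$'s query point |
| $m_t$ | $\max\{\lVert x_{t-1}-w\rVert,\lVert z_t-w\rVert\}$, with $m_0=0$ |
| $Q$ | $\sum_{t=1}^J m_t^2/t$, the movement within a burst |

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 1

Fix an integer $\lambda\ge3$.

*One dictionary vector.* Let $\|a'\|^2\le1/(8\lambda)$ and $P=\mathcal N(a',I)$. The log-density of $P$ relative to $\gamma=\mathcal N(0,I)$ is $\phi(z)=\langle a',z\rangle-\|a'\|^2/2$. Under $P$ it has law $\mathcal N(\|a'\|^2/2,\|a'\|^2)$, so $P(\phi>1)\le e^{-\lambda}$.

The two ends share $3\lambda$ fresh samples from $\gamma$. The sender accepts each sample $z$ with probability $\min\{1,e^{\phi(z)-1}\}$. It transmits the first accepted index, or the index 1 if there is none.

The measure $\nu=\min\{e,e^\phi\}\gamma$ is dominated by $P$ and has mass at least $1-e^{-\lambda}$. An accepted sample has the normalized law of $\nu$, which also dominates $\nu$. This law is therefore within $e^{-\lambda}$ of $P$ in total variation. Each trial succeeds with probability at least $(1-e^{-\lambda})/e\ge1/3$, so all trials fail with probability at most $e^{-\lambda}$. The law of the selected vector is thus within $2e^{-\lambda}$ of $P$.

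*One message.* To implement $\mathcal C(a,s)$, put
$$b=1+\lfloor8\lambda\|a\|^2/s^2\rfloor,\qquad a'=a/(s\sqrt b).$$
Select $b$ vectors independently as above, and decode their sum multiplied by $s/\sqrt b$. If the vectors had law exactly $P$, the result would be $\mathcal N(a,s^2I)$. With one continuation bit per index, the length of the message is at most $C\lambda\ln\lambda$ times its load, for an absolute constant $C\ge1$.

*The whole method.* Stop and output 0 if the time would exceed $B=12CW\lambda\ln\lambda$. For the method with exact samples from $P$, this happens with probability at most $1/12$, by Markov's inequality. At most $nB$ indices are transmitted before the cutoff. Coupling the selected vectors one at a time with exact samples changes the execution with probability at most $2nBe^{-\lambda}$. This is at most $1/12$ for a suitable $\lambda=O(\log(2nW))$. ∎

### B.2 Useful lemmata

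Jensen's inequality and smoothness give
$$f\le f_{\sigma'}\le f_\sigma\le f+L\sigma^2d/2\qquad(0\le\sigma'\le\sigma).\tag{3}$$

The first lemma is where independence of the downlink errors is used. It holds at all points simultaneously, so it applies to iterates that depend on those errors.

**Lemma 2 (Uniform averaging).** Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,\sigma^2I)$ vectors, and put
$$\Delta(x)=\frac1n\sum_if_i(x+\xi_i)-f_\sigma(x).$$
For fixed $w$ and $0<\theta\le1$, there is a random variable $\zeta\ge0$ such that
$$\|\nabla\Delta(x)\|\le\zeta+\theta L\|x-w\|\quad\text{for all }x,\qquad \mathbb E\zeta^2\le11\ln(8/\theta)\,\frac{L^2\sigma^2d}{n}.$$

*Proof.* Translate so that $w=0$. We use Gaussian concentration [20, Theorem 5.5]: an $M$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{X-\mathbb EX}\le e^{M^2/2}$.

For fixed $x$ and $a$, the variable $\langle a,\nabla\Delta(x)\rangle$ is centered, and it is $L\|a\|/\sqrt n$-Lipschitz in $(\xi_1,\dots,\xi_n)$. With $V=L^2\sigma^2/n$, this gives
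$$\mathbb Ee^{\langle a,\nabla\Delta(x)\rangle}\le e^{V\|a\|^2/2}.$$
Averaging over $a\sim\mathcal N(0,I/(2V))$ yields $\mathbb Ee^{\|\nabla\Delta(x)\|^2/(4V)}\le2^{d/2}$.

Let $\Lambda=(\sigma/\sqrt n)\mathbb Z^d$ and
$$S=\sup_{x\in\Lambda}\big(\|\nabla\Delta(x)\|^2-\theta^2L^2\|x\|^2\big).$$
Since $0\in\Lambda$, we have $S\ge0$. Bounding the supremum by a sum,
$$\mathbb Ee^{S/(4V)}\le2^{d/2}\Big(\sum_{j\in\mathbb Z}e^{-\theta^2j^2/4}\Big)^d\le2^{d/2}\Big(1+\frac{2\sqrt\pi}\theta\Big)^d\le(8/\theta)^d.$$
Hence $\mathbb ES\le4Vd\ln(8/\theta)$.

Every $x$ is within $\frac12\sigma\sqrt{d/n}$ of $\Lambda$, and $\nabla\Delta$ is $2L$-Lipschitz. The uniform bound therefore holds with $\zeta=\sqrt S+\frac32\sqrt{Vd}$. Finally, $\mathbb E\zeta^2\le(8\ln(8/\theta)+\frac92)Vd\le11\ln(8/\theta)Vd$. ∎

For the next two lemmas, fix the input $(w,\sigma)$ of a burst. The error $\xi_{i,t}$ is the sum of the first $t$ downlink errors on link $i$ and the worker's current private noise. Its variance per coordinate is
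$$\sum_{j\le t}\frac{\sigma^2}{jH_J}+\sigma^2\Big(1-\frac{H_t}{H_J}\Big)=\sigma^2.$$
Thus, for each $t$, the vectors $\xi_{1,t},\dots,\xi_{n,t}$ satisfy the hypothesis of Lemma 2. Moreover,
$$g_t=\nabla F_t(y_t)+e_t,\qquad F_t(x):=\frac1n\sum_if_i(x+\xi_{i,t}),\tag{4}$$
where $e_t$ is the average of the $n$ uplink errors. It is centered, it is independent of $z_{t-1}$, and $\mathbb E\|e_t\|^2=JL^2\sigma^2d/n$. All iterates grow at most linearly in the Gaussian noises, so the expectations below are finite.

**Lemma 3 (Progress of a burst).** For every fixed $u\in\mathbb R^d$,
$$\mathbb E\Big[A_J\big(f_\sigma(x_J)-f_\sigma(u)\big)+\frac L3Q+\frac{\beta_J}2\|u-z_J\|^2\Big]\le\frac{\beta_J}2\|u-w\|^2+300\ln(12J)\frac{J^4L\sigma^2d}n.$$

*Proof.* Translate so that $w=0$.

*Step 1: movement.* We have $x_t=A_t^{-1}\sum_{j\le t}jz_j$ and $\sum_{t\ge j}(tA_t)^{-1}\le2/j^2$. Jensen's inequality gives $\sum_t\|x_t\|^2/t\le2\sum_t\|z_t\|^2/t$. Since $x_0=0$, it follows that
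$$Q\le3\sum_{t=1}^J\|z_t\|^2/t.\tag{5}$$

*Step 2: dual averaging.* The point $z_t$ minimizes $\psi_t(z)=\sum_{j\le t}j\langle g_j,z\rangle+\frac{\beta_t}2\|z\|^2$. Since $\beta_t-\beta_{t-1}=4L/t$,
$$\psi_t(z_t)=\psi_{t-1}(z_{t-1})+\frac{\beta_{t-1}}2\|z_t-z_{t-1}\|^2+t\langle g_t,z_t\rangle+\frac{2L}t\|z_t\|^2.$$
Sum over $t$ and use $\psi_J(u)=\psi_J(z_J)+\frac{\beta_J}2\|u-z_J\|^2$. With $\beta_{t-1}\ge4L$ and (5), we obtain
$$\sum_tt\langle g_t,z_t-u\rangle\le\frac{\beta_J}2\big(\|u\|^2-\|u-z_J\|^2\big)-2L\sum_t\|z_t-z_{t-1}\|^2-\frac{2L}3Q.\tag{6}$$

*Step 3: convexity of the sampled function.* Each realization of $F_t$ is convex and $L$-smooth. We also have
$$x_t-y_t=\tau_t(z_t-z_{t-1}),\qquad A_tx_t=A_{t-1}x_{t-1}+tz_t,\qquad A_t\tau_t^2\le2.$$
Bound $F_t(x_t)$ from above by smoothness at $y_t$, and bound $F_t(x_{t-1})$ and $F_t(u)$ from below by the tangent at $y_t$. This gives
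$$A_tF_t(x_t)-A_{t-1}F_t(x_{t-1})-tF_t(u)\le t\langle\nabla F_t(y_t),z_t-u\rangle+L\|z_t-z_{t-1}\|^2.$$
By (4) and Young's inequality, the right side is at most
$$t\langle g_t,z_t-u\rangle+2L\|z_t-z_{t-1}\|^2-t\langle e_t,z_{t-1}-u\rangle+\frac{t^2\|e_t\|^2}{4L}.\tag{7}$$

*Step 4: passing to $f_\sigma$.* Put $\Delta_t(x)=F_t(x)-f_\sigma(x)-F_t(0)+f_\sigma(0)$. Constants cancel because $A_t=A_{t-1}+t$. Therefore
$$A_tf_\sigma(x_t)-A_{t-1}f_\sigma(x_{t-1})-tf_\sigma(u)$$
is at most the expression (7) plus
$$t\Delta_t(u)+\Big[A_{t-1}\big(\Delta_t(x_{t-1})-\Delta_t(x_t)\big)-t\Delta_t(x_t)\Big].$$
Since $u$ is fixed, $\mathbb E\Delta_t(u)=0$, however far away $u$ is.

The bracket involves only the segments $[x_{t-1},x_t]$ and $[0,x_t]$, which lie in the ball of radius $m_t$. Also $A_{t-1}\|x_t-x_{t-1}\|\le2tm_t$ and $\Delta_t(0)=0$. Apply Lemma 2 with $\theta=1/(18J^2)$. The bracket is at most
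$$3tm_t(\zeta_t+\theta Lm_t)\le\frac{Lm_t^2}{3t}+\frac{27t^3\zeta_t^2}{2L},\qquad\text{where}\quad \mathbb E\zeta_t^2\le22\ln(12J)\frac{L^2\sigma^2d}n.$$

Now sum over $t$, apply (6), and take expectations. The terms $\langle e_t,z_{t-1}-u\rangle$ have mean zero. The terms in $\|z_t-z_{t-1}\|^2$ cancel, and the coefficient of $Q$ becomes $-L/3$. The remaining errors total at most $(297\ln(12J)+\frac14)J^4L\sigma^2d/n$. ∎

The spare term $Q$ in Lemma 3 is what pays for communication.

**Lemma 4 (Load of a burst).** The expected load of a burst is
$$O\Big(J+\ln n+H_J\Big(d+\frac{\mathbb EQ}{\sigma^2}\Big)+d\ln\Big(2+d+\frac{\|w\|+G/L}\sigma\Big)\Big).$$

*Proof.* A vector $a\in\mathbb Z^d$ has a self-delimiting encoding with $O(d\ln(2+\|a\|))$ bits. We have $\|y_0-w\|\le\sigma\sqrt d/2$ and $\|\nabla f_i(y_0)\|\le G+L\|y_0\|$, so the last term covers the two dense rounds.

The remaining downlink load is
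$$J+\frac{H_J}{\sigma^2}\sum_tt\|y_t-y_{t-1}\|^2.$$
Since $y_1=w$, the first summand is at most $\sigma^2d/4$. For $t\ge2$,
$$y_t-y_{t-1}=\tau_t(z_{t-1}-x_{t-1})+\tau_{t-1}(z_{t-1}-z_{t-2}).$$
Both $x_{t-1}$ and $z_{t-1}$ are within $m_{t-1}$ of $w$, so this vector has norm at most $\frac2t(3m_{t-1}+m_{t-2})$. The summands with $t\ge2$ therefore total $O(Q)$.

For the uplink, $\|y_t-w\|\le m_{t-1}$ gives
$$\|\nabla f_i(q_{i,t})-h_i\|\le L\big(m_{t-1}+\|\xi_{i,t}\|+\sigma\sqrt d\big).$$
The remaining uplink load is thus at most
$$J+\frac3{J\sigma^2}\sum_t\Big(m_{t-1}^2+\max_i\|\xi_{i,t}\|^2+\sigma^2d\Big).$$
Here $\sum_tm_{t-1}^2/J\le Q$. Finally, $\mathbb Ee^{\|\xi_{i,t}\|^2/(4\sigma^2)}=2^{d/2}$ implies $\mathbb E\max_i\|\xi_{i,t}\|^2\le\sigma^2(2d+4\ln n)$. ∎

### B.3 Proof of Theorem 1

Let $Q_k$ be the movement within burst $k$. Put $D_k=\mathbb Ef_{\sigma_k}(p^k)-f^*$, which is nonnegative by (3).

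Condition on everything before burst $k$, and apply Lemma 3 with $u=(1-\alpha_k)p^{k-1}+\alpha_kx^*$. For this choice,
$$u-w^k=\alpha_k(x^*-v^{k-1}),\qquad u-z^k=\alpha_k(x^*-v^k).$$
Since $\sigma_k$ decreases, convexity and (3) give
$$\mathbb Ef_{\sigma_k}(u)-f^*\le(1-\alpha_k)D_{k-1}+\tfrac12\alpha_k^3L\rho^2,$$
where the first term is absent for $k=1$. After division by $\alpha_k^2$, Lemma 3 yields
$$\begin{aligned}
\frac{A_JD_k}{\alpha_k^2}+\frac{L\,\mathbb EQ_k}{3\alpha_k^2}+\frac{\beta_J}2\mathbb E\|v^k-x^*\|^2
&\le\frac{A_J(1-\alpha_k)D_{k-1}}{\alpha_k^2}+\frac{\beta_J}2\mathbb E\|v^{k-1}-x^*\|^2\\
&\quad+\frac{A_J\alpha_kL\rho^2}2+\frac{300\,\ell J^4L\rho^2}n.
\end{aligned}$$
These inequalities telescope, because $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$. Using $\beta_J\le4\ell L$, $A_J\le J^2$ and $\sum_k\alpha_k\le2\ell$, we get
$$\frac{A_JD_K}{\alpha_K^2}+\frac L3\sum_{k=1}^K\frac{\mathbb EQ_k}{\alpha_k^2}\le2\ell Lr^2+\ell L\rho^2\Big(J^2+\frac{300KJ^4}n\Big)\le302\,\ell Lr^2.\tag{8}$$
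The error bound follows from $A_J/\alpha_K^2\ge(JK)^2/8$ and $f\le f_{\sigma_K}$.

For the load, (8) also gives
$$\sum_k\frac{\mathbb EQ_k}{\sigma_k^2}=\frac d{\rho^2}\sum_k\frac{\mathbb EQ_k}{\alpha_k^2}\le906\,\ell\,d\Big(J^2+\frac{KJ^4}n\Big).\tag{9}$$

It remains to bound the dense rounds. Both $\|p^k-w^k\|$ and $\|v^k-v^{k-1}\|$ are at most $\sqrt{JQ_k}/\alpha_k$. By induction, every $w^k$ is within $\sum_j\sqrt{JQ_j}/\alpha_j$ of $p^0$. Cauchy–Schwarz and (8) then give
$$\mathbb E\|w^k\|\le R+r+r\sqrt{906\,\ell JK}.$$
Also $1/\sigma_k\le K\sqrt d/\rho$. By concavity of the logarithm, the last term in Lemma 4 has expectation
$$O\big(d\ln\big(2dJK(1+(R+G/L)/r)\big)\big).$$
Summing Lemma 4 over the $K$ bursts and using (9) completes the proof. ∎

### B.4 Proof of Corollary 1

For an integer $N\ge1$, choose
$$J=\big\lfloor\min\{N^{1/3},n^{1/4}\}\big\rfloor,\qquad K=\lceil N/J\rceil.\tag{10}$$
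Then $N\le JK\le2N$, $J^2\le K$, $J^4\le n$ and $K\le4\max\{N^{2/3},N/n^{1/4}\}$. The expected load in Theorem 1 is therefore $\tilde O(T(N))$.

Take $p^0=0$ and $r=R$. Choose $N=\tilde O(N_\varepsilon)$ so that $2500\ln(24N)LR^2/N^2\le\varepsilon/6$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/6$. Lemma 1 converts load into time and adds at most $1/6$ to this probability. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Corollary 2

Choose $N=\tilde O(\sqrt\kappa)$ with $N^2\ge20000\,\kappa\ln(24N)$, and use (10). Strong convexity and Theorem 1 give
$$\mathbb E\|p^K-x^*\|^2\le\frac2\mu\big(\mathbb Ef(p^K)-f^*\big)\le r^2/4.$$
Start from 0 with $r=R$, and restart from each output with $r$ halved. After $j$ runs, smoothness bounds the expected error by $4^{-j}LR^2/2$. Thus $O(\log(2+LR^2/\varepsilon))$ runs reduce it to $\varepsilon/6$. Each run has expected load $\tilde O(T(\sqrt\kappa))$. Apply Markov's inequality and Lemma 1 once, to the whole sequence of runs. ∎

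### C.2 Proof of Corollary 3

Worker $i$ replaces its function by
$$\tilde f_i(x)=\min_y\Big\{f_i(y)+\frac{G^2}{2\varepsilon}\|y-x\|^2\Big\}+\frac\varepsilon{4R^2}\|x\|^2.$$
The first term is a Moreau envelope. It is convex, $G$-Lipschitz and $G^2/\varepsilon$-smooth, and it lies between $f_i-\varepsilon/2$ and $f_i$. Its gradient requires one proximal map.

The average $\tilde f$ is strongly convex with $\kappa\le1+2G^2R^2/\varepsilon^2$. Its minimizer $\tilde x$ satisfies
$$f^*-\frac\varepsilon2+\frac{\varepsilon\|\tilde x\|^2}{4R^2}\le\tilde f(\tilde x)\le\tilde f(x^*)\le f^*+\frac\varepsilon4,$$
so $\|\tilde x\|\le\sqrt3R$. Apply Corollary 2 to $\tilde f$ with accuracy $\varepsilon/4$. With probability at least $2/3$, its output satisfies
$$f(x)\le\tilde f(x)+\varepsilon/2\le\tilde f(\tilde x)+3\varepsilon/4\le f^*+\varepsilon.\qquad∎$$
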